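# Stalling of Nonlinear Conjugate Gradient Methods for Random Multiobjective Optimization Problems of Interval-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how far the interval conjugate gradient method of Mondal, Ghosh, Liu and Li moves from its starting point when there are many objectives with independent random slopes. First, we find the limiting length of its initial direction and the limiting distribution of the coordinates of that direction. After scaling, both are given by the Lambert function of a single parameter, for a wide class of laws. The direction vanishes once the number of objectives passes a sharp threshold, which is only logarithmic in the number of variables. Further, for separable strongly convex problems and a sufficiently accurate strong Wolfe search, we show that the initial direction confines all later iterates, for every conjugate gradient parameter. In high dimension, the method therefore covers an exponentially small fraction of its distance to the weak Pareto set. Finally, we give examples in which an arbitrarily small relative uncertainty has this effect.

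## 1 Introduction

A multiobjective interval optimization problem (MIOP) describes each uncertain criterion by a lower and an upper bound function. Its first-order information is the $gH$-gradient, which records one interval for each partial derivative. A direction is accepted as a descent direction only when it works for all choices of slopes from these intervals.

Conjugate gradient methods for MIOPs stop when no such direction remains. Their convergence theorems say that this state is approached. They do not say how much progress is made first.

### 1.1 Literature Survey

Lucambio Pérez and Prudente introduced nonlinear conjugate gradient methods for vector optimization [1], and recently treated the undamped Fletcher–Reeves and Dai–Yuan parameters [2]. Mondal and Ghosh [3] proposed the direction-finding subproblem for MIOPs. Mondal, Ghosh, Liu and Li [4] built conjugate gradient methods on it and proved $\liminf_k\|v(x^k)\|=0$, where $v$ is the steepest descent direction. Newton's method and further parameters are studied in [5, 6]. To our knowledge, no average-case analysis of these methods is available.

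The nearest probabilistic results ask whether a random convex hull contains a given point. Exact formulas exist for symmetric laws [7] and Gaussian laws [8], and thresholds on the exponential scale are known for product measures [9, 10]. Hayakawa, Lyons and Oberhauser [11] determined the required sample size for every law, up to a factor of the order of the dimension. Bakhshi, Ostrowski and Tikhomirov [12] found the leading order of the value of a subgaussian linear program with many constraints.

For Gaussian midpoints and constant widths, interval criticality is a statement about a maximum $\ell_1$-margin. That case is accessible to Gaussian comparison inequalities, as used in [13]. For general laws, we combine the exponential tilting of Bahadur and Ranga Rao [14] with the leave-one-out method that El Karoui [15] developed for regression.

### 1.2 Motivation and Work Done

Table 1 of [4] reports runs of *zero* iterations for 17 of its 20 test problems, although the starting points were drawn at random. By contrast, $m\le n$ real-valued objectives whose gradients have a joint density are critical with probability zero. This suggests a question: **how far does the interval method typically move, and when does it not move at all?**

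We take $m$ objectives in $n$ variables, with independent identically distributed interval partial derivatives at $x^0$ (Assumption 3.1). Let $p_m$ be the probability that the sum of $m$ such intervals misses zero. It decays at an exponential rate $I>0$. Put $\alpha_m=np_m/m$. Our contributions, as $m\to\infty$, are as follows.

(i) If $\alpha_m\to\alpha>1/e$ and $be^b=1/\alpha$, then $\|v(x^0)\|^2\sim 2(1-b)^2/(b\theta^2m)$, with an explicit scale $\theta$. The direction is carried by about $m/b$ coordinates, whose magnitudes are asymptotically exponentially distributed.

(ii) If $\limsup\alpha_m<1/e$, then $x^0$ is Pareto critical with probability tending to one. The number of objectives needed for this is $(\log n-\frac32\log\log n)/I+O(1)$.

(iii) For separable strongly convex problems and a sufficiently accurate line search, every run stays within a constant multiple of $\|v(x^0)\|$ from $x^0$.

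(iv) In that setting, if $n/m^2\to\infty$, every run covers a fraction of order at most $\sqrt{p_m/m}$ of the distance to the weak Pareto set.

### 1.3 Delineation

Section 2 fixes the notation and the tools. Section 3 solves a reduced random subproblem. Section 4 proves the main theorems, Section 5 gives examples, and Section 6 lists open directions.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$, and $\Delta_m$ for the probability simplex. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change from line to line.

### 2.1 Interval Analysis

Let $G_i=[\underline G_i,\overline G_i]$, $i=1,\dots,m$, have continuously differentiable endpoints on $\mathbb R^n$. The $j$-th entry of $\nabla_{gH}G_i(x)$ is $[L_{ij},U_{ij}]$, where
$$L_{ij}=\min\{\partial_j\underline G_i(x),\partial_j\overline G_i(x)\},\qquad U_{ij}=\max\{\partial_j\underline G_i(x),\partial_j\overline G_i(x)\}.$$
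These are the only derivatives that the algorithm evaluates. We do not impose the Fréchet-type expansion recalled in [4, Section 2.1].

Let $L_j,U_j\in\mathbb R^m$ be the columns of these two arrays. For intervals, $A\prec B$ means that $A\ne B$ and that neither endpoint of $A$ exceeds the corresponding endpoint of $B$.

### 2.2 Multiobjective Interval Optimization Problem

A point $x$ is a *weak Pareto minimizer* if no $x'$ satisfies $G_i(x')\prec G_i(x)$ for all $i$. It is *Pareto critical* if no $d$ satisfies $\nabla_{gH}G_i(x)^\top\odot d\prec[0,0]$ for all $i$. The largest upper endpoint of these $m$ intervals, written $\psi\circ\phi_x(d)$ in [4], is
$$\psi_x(d)=\max_i\sum_j\max\{L_{ij}d_j,U_{ij}d_j\}.$$
Let $v(x)$ and $\xi(x)$ be the minimizer and the minimum of $\psi_x(d)+\frac12\|d\|^2$. A point with $\xi(x)<0$ is not Pareto critical.

Algorithm 1 of [4] stops when $\xi(x^k)>-\epsilon$. Otherwise it sets $x^{k+1}=x^k+t_kd^k$ with $t_k>0$, where $d^0=v(x^0)$ and $d^k=v(x^k)+\beta_kd^{k-1}$. With descent directions and a strong Wolfe search of parameter $\sigma$,
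$$\psi_{x^k}(d^k)<0,\qquad |\psi_{x^{k+1}}(d^k)|\le\sigma|\psi_{x^k}(d^k)|.\tag{1}$$
The second inequality is printed in reverse in [4], but the proofs there use (1).

**Lemma 2.1.** *We have*
$$-\xi(x)=\tfrac12\|v(x)\|^2=\min_{\lambda\in\Delta_m}\tfrac12\sum_j\left[(\lambda^\top L_j)_+^2+(-\lambda^\top U_j)_+^2\right].$$
*For each minimizer $\lambda$, the number $-v_j(x)$ is the point of $[\lambda^\top L_j,\lambda^\top U_j]$ nearest to zero. If some $\lambda\in\Delta_m$ satisfies $\lambda^\top L_j<0<\lambda^\top U_j$ for all $j$, then all points near $x$ are Pareto critical.*

*Proof.* Since $L_{ij}\le U_{ij}$,
$$\psi_x(d)=\max_{\lambda\in\Delta_m}\sum_j\max\{\lambda^\top L_j\,d_j,\ \lambda^\top U_j\,d_j\}.$$
Add $\frac12\|d\|^2$, apply the minimax theorem, and minimize over each $d_j$ separately. This gives the first two claims. The strict inequalities persist near $x$ and force $\psi(d)>0$ for $d\ne0$, which gives the last. ∎

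### 2.3 Probabilistic Tools

Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. The symbols $o_P,O_P$ have their usual meaning.

Put $|Z|_\nu=(\mathbb E|Z|^\nu)^{1/\nu}$. We write $Z=O_*(a_m)$ if $|Z|_\nu\le a_m m^{o(1)}$ for every fixed $\nu$, uniformly in any indices of $Z$. Such bounds can be added, multiplied, and maximized over polynomially many indices. We use three standard facts.

**(P1)** [16, Chapters 2 and 6]. Let $Y$ have i.i.d. centered subgaussian entries of variance one. For every vector $h$, $\mathbb Ee^{h^\top Y}\le e^{C\|h\|^2}$. For unit $h$, $\mathbb Ee^{c(h^\top Y)^2}\le2$. For every matrix $S$ and $t\ge1$,
$$\mathbb P(|Y^\top SY-\operatorname{tr}S|>t\|S\|_F)\le2e^{-ct}.$$

**(P2)** [16, Section 8.3], with the bounded differences inequality. Take $k$ i.i.d. points in $\mathbb R^m$. With probability at least $1-e^{-2kt^2}$, the empirical and true measures of every half-space differ by at most $C\sqrt{m/k}+t$.

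**(P3)** Let $Z$ and $Z^{(j)}$ be functions of independent variables $X_1,\dots,X_N$, with $Z^{(j)}$ not depending on $X_j$. For $\nu\ge2$,
$$|Z-\mathbb EZ|_\nu^2\le C_\nu\sum_j|Z-Z^{(j)}|_\nu^2.$$
This follows from the inequalities of Burkholder [17] and Minkowski, because the $j$-th Doob difference has norm at most $2|Z-Z^{(j)}|_\nu$.

## 3 Random Direction-Finding Subproblem

The following assumption describes a starting point at which the objectives share no common trend.

> **Assumption 3.1.** The $mn$ pairs $(\partial_j\underline G_i(x^0),\partial_j\overline G_i(x^0))$ are independent, with a common law that does not depend on $m$ or $n$. The interval $[L,U]$ spanned by one pair satisfies:
>
> (a) $L$ and $-U$ have the same law;
>
> (b) $L$ is subgaussian and has a bounded density;
>
> (c) $\mathbb P(L<U)>0$ and $\mathbb P(L>0)>0$.

Thus $\mathbb EL<0$, and $M(s)=\mathbb Ee^{sL}$ has a unique minimizer $\theta>0$. Define
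$$I=-\log M(\theta),\qquad \omega^2=\frac{M''(\theta)}{M(\theta)},\qquad p_m=2\,\mathbb P\Big(\sum_{i=1}^mL_{i1}>0\Big).$$
Multiplying all objectives by a positive constant leaves $I$, $p_m$, $\theta\omega$, $\theta v$ and $\theta^2\xi$ unchanged. We therefore take $\omega=1$ in this section and in the proof of Theorem 4.1.

Let $X\in\mathbb R^m$ have i.i.d. coordinates distributed as $L$, and let $V=\{y:\sum_iy_i=0\}$. Write $u=u(X)=\theta\mathbf 1^\top X$, and let $z$ be the orthogonal projection of $X$ on $V$. For $y\in V$, put $\lambda(y)=\theta\mathbf 1+y$, so that
$$\lambda(y)^\top X=u+y^\top z.$$
Under the measure $\tilde{\mathbb P}$ with density $e^{u+mI}$, the vector $X$ satisfies the hypotheses of (P1). Finally, set
$$T=(\log m)^{2/3},\qquad\tau=e^{-T}.$$
Then $1/\tau=m^{o(1)}$ and $\tau\log m\to0$.

**Lemma 3.1.** *We have $p_m\sim2e^{-mI}/(\theta\omega\sqrt{2\pi m})$. For fixed $R$, the following hold uniformly over $y\in V$ with $\|y\|\le R$ and $\|y\|_\infty\le m^{-1/4}$, where $W=u+y^\top z$.*

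*(i) The density of $W$ is $\frac12p_me^{\|y\|^2/2-t}\varrho_y(t)$, where $\varrho_y\le C$ everywhere and $\varrho_y\to1$ uniformly on $|t|\le m^{1/4}$.*

*(ii) $\mathbb E[e^W;\ W\ge-1,\ u\le-T]=o(p_m/m)$.*

*Proof.* It suffices to treat an arbitrary admissible sequence $y=y_m$. Put $\lambda=\lambda(y)$. The first two derivatives of $\log M$ at $\theta$ are $0$ and $1$, so
$$\prod_iM(\lambda_i)=e^{-mI+\|y\|^2/2+o(1)}.$$
Tilt the law of $X$ by $e^W/\prod_iM(\lambda_i)$. The coordinates remain independent. The variable $W$ now has variance $\theta^2m(1+o(1))$ and mean $\sum_i(\theta+y_i)(y_i+O(y_i^2))=O(1)$. By Lyapunov's theorem, the characteristic function of $W/(\theta\sqrt m)$ tends to $e^{-\zeta^2/2}$.

For $s\in[\theta/2,2\theta]$, the $s$-tilted densities of $L$ form a compact family in $L^1$. They are bounded in $L^2$, have bounded third moments, and have variances bounded below. Their characteristic functions therefore satisfy
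$$|\varphi_s(\zeta)|\le e^{-c\min\{\zeta^2,1\}},\qquad\int|\varphi_s|^2\le C.$$
Hence the characteristic function of $W/(\theta\sqrt m)$ is dominated by $e^{-c\zeta^2}$ for $|\zeta|\le\sqrt m$, and its modulus has integral at most $C\sqrt m\,e^{-cm}$ elsewhere. So it converges in $L^1$. By Fourier inversion, the original density of $W$ is
$$e^{-mI+\|y\|^2/2-t}\,\frac{e^{-t^2/(2\theta^2m)}+o(1)}{\theta\sqrt{2\pi m}},$$
with $o(1)$ uniform in $t$. Integrating over $t>0$ at $y=0$ gives the formula for $p_m$, and (i) follows.

On the event in (ii), $y^\top z\ge T-1$. For any $A\ge0$, (P1) bounds the expectation by
$$e^{-A(T-1)}\,\mathbb Ee^{u+(1+A)y^\top z}\le e^{-mI+C(1+A)^2R^2-A(T-1)}.$$
If $A$ is a small multiple of $T$, this is at most $e^{-mI-cT^2}=o(p_m/m)$. ∎

Let $Q$ be the law of $X$ given $u>-T$. Lemma 3.1 gives
$$\mathbb P(u>-T)\sim\frac{p_m}{2\tau},\qquad\frac{dQ}{d\tilde{\mathbb P}}\le C\sqrt m,\qquad Q(u>t)\le Ce^{-t}.\tag{2}$$

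For the rest of this section, $X_1,\dots,X_N$ are independent vectors with law $Q$ and components $(u_j,z_j)$. The number $N$ is deterministic, and $N\tau/m\to\alpha\in(0,\infty)$. In particular, $N=m^{1+o(1)}$. We also fix a margin $\kappa\in[0,\frac12]$.

**Lemma 3.2.**

*(i) For deterministic vectors $h$ and operators $S$ on $V$,*
$$u_j=O_*(1),\qquad h^\top z_j=O_*(\|h\|),\qquad z_j^\top Sz_j-\operatorname{tr}S=O_*(\|S\|_F).$$
*Moreover, $\|\sum_jz_jz_j^\top\|=O_*(m)$.*

*(ii) There are $c,T_0>0$ such that, w.h.p., every unit $h\in V$ has at least $m$ indices $j$ with $u_j>-T_0$ and $h^\top z_j\ge c$.*

*(iii) Let $y\in V$ be deterministic, with $\|y\|_\infty\le m^{-1/3}$ and $\frac12\|y\|^2\to q$. Put $s=u+\kappa+y^\top z$ and $a=\alpha e^{\kappa+q}$. For continuous $f$ of polynomial growth that vanishes on $(-\infty,-\frac12]$,*
$$\frac Nm\mathbb E_Qf(s)\to a\int f(t)e^{-t}dt,\qquad\frac Nm\mathbb E_Q[s_+\,y^\top z]\to2qa.$$

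*Proof.* (i) The first three bounds follow from (P1) and (2), since a factor $\sqrt m$ in an exponential tail costs only logarithms in the moments. A $\frac14$-net of the unit sphere gives
$$\mathbb P\Big(\Big\|\sum_jz_jz_j^\top\Big\|>2t\Big)\le9^m(C\sqrt m)^Ne^{-ct},$$
which proves the fourth.

(ii) Fix $T_0$, and let $Y$ have the law of $X$ given $u>-T_0$. This law is exchangeable and has density at most $C\sqrt m$ with respect to $\tilde{\mathbb P}$. For unit $h\in V$, it follows that
$$\mathbb E\,h^\top Y=0,\qquad \mathbb E(h^\top Y)^2=\frac{\mathbb E\|z(Y)\|^2}{m-1}\to1.$$
Under $\tilde{\mathbb P}$, the average fourth power of the coordinates has variance $O(1/m)$. The density bound then shows that $\mathbb EY_1^4$ tends to a limit independent of $T_0$.

Choose a uniformly random maximal matching of $\{1,\dots,m\}$. Sum $(h_i-h_{i'})(Y_i-Y_{i'})$ over its pairs. The average of this sum over matchings is $h^\top Y$ times a factor at least one. For a fixed matching, exchangeability allows us to multiply the terms by independent random signs. The inequalities of Jensen and Khintchine give
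$$\mathbb E(h^\top Y)^4\le12\,\mathbb E(Y_1-Y_2)^4\le C.$$
By Hölder's inequality, $\mathbb E(h^\top Y)_+=\frac12\mathbb E|h^\top Y|$ is bounded below. The Paley–Zygmund inequality now yields $\mathbb P(h^\top Y\ge c)\ge2c$ for large $m$, with $c$ independent of $h$ and $T_0$.

The number of indices with $u_j>-T_0$ is $(\alpha e^{T_0}+o_P(1))m$. Given these indices, their vectors are independent copies of $Y$. Apply (P2) with $t=c/2$ and $T_0$ large.

(iii) The first limit follows from Lemma 3.1 and (2). For $0\le t\le2$, it shows that the convex functions
$$t\mapsto\frac N{2m}\mathbb E_Q(u+\kappa+t\,y^\top z)_+^2$$
converge to $\alpha e^{\kappa+t^2q}$. Their derivatives at $t=1$ therefore converge, which is the second limit. ∎

We next smooth and regularize the subproblem. Let $\ell$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\ell''(t)=\min\{1,t_+/\tau^2\}$. Then
$$0\le t_+-\ell'(t)\le\tau^2,\qquad0\le\tfrac12t_+^2-\ell(t)\le\tau^2t_+.\tag{3}$$
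On $V$, define
$$r_j(y)=u_j+\kappa+y^\top z_j,\qquad F(y)=\tfrac12\sum_jr_j(y)_+^2,\qquad H(y)=\sum_j\ell(r_j(y))+\tfrac{\tau m}2\|y\|^2.$$

From now on, $y$ denotes the minimizer of $H$, and $r_j=r_j(y)$. Let $K$ be the Hessian of $H$ at $y$, as an operator on $V$, and put $\chi=\operatorname{tr}K^{-1}$. Note that $\|K^{-1}\|\le1/(\tau m)$ and $\chi\le1/\tau$.

A superscript $(j)$ denotes the same objects for the sample with $X_j$ removed. Put
$$w_j=(y^{(j)})^\top z_j,\qquad s_j=u_j+\kappa+w_j.$$

**Lemma 3.3.** *We have $r_j>0$ if and only if $s_j>0$. Moreover,*
$$r_j+\chi\ell'(r_j)=s_j+O_*(m^{-1/2}),\tag{4}$$
$$\ell''(r_j)\,z_j^\top K^{-1}z_j=\frac{\ell''(r_j)\chi}{1+\ell''(r_j)\chi}+O_*(m^{-1/2}).\tag{5}$$
*Each of $\|y-y^{(j)}\|$, $\|y\|_\infty$ and $\|y\|^2-\mathbb E\|y\|^2$ is $O_*(m^{-1/2})$, and $\mathbb E\|y\|^2=O(1)$.*

*Proof.* If $r_j\le0$ or $s_j\le0$, the stationarity conditions give $y=y^{(j)}$, and hence $r_j=s_j$. This proves the first claim.

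Comparison with $H(0)$ shows that $\|y\|$ and $\|y^{(j)}\|$ are $O_*(1)$. Put $h=(K^{(j)})^{-1}z_j$. Condition on all vectors except $X_j$ and apply Lemma 3.2(i). We obtain $s_j=O_*(1)$ and
$$\|h\|,\quad\max_{k\ne j}|z_k^\top h|,\quad z_j^\top h-\chi^{(j)}\ =O_*(m^{-1/2}),$$
$$\|h\|_\infty,\quad(y^{(j)})^\top h\ =O_*(m^{-1}).$$

Let $\hat r$ solve $\hat r+(z_j^\top h)\ell'(\hat r)=s_j$, and put $\hat y=y^{(j)}-\ell'(\hat r)h$. Then $r_j(\hat y)=\hat r$ and $0\le\ell'(\hat r)\le(s_j)_+$. Expand $\nabla H^{(j)}$ at $y^{(j)}$. The linear term cancels $\ell'(\hat r)z_j$, leaving
$$\nabla H(\hat y)=\sum_{k\ne j}\varepsilon_kz_k,\qquad|\varepsilon_k|\le\tau^{-2}\big(\ell'(\hat r)z_k^\top h\big)^2=O_*(m^{-1}).$$
By the operator norm bound in Lemma 3.2(i), $\|\nabla H(\hat y)\|=O_*(1)$. Strong convexity gives
$$\|y-\hat y\|=O_*(m^{-1}).\tag{6}$$
Consequently $\|y-y^{(j)}\|$, $r_j-\hat r$ and $\max_{k\ne j}|r_k-r_k(y^{(j)})|$ are all $O_*(m^{-1/2})$.

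Let $K'=K-\ell''(r_j)z_jz_j^\top$. Since $\ell''$ is $\tau^{-2}$-Lipschitz, $\|K'-K^{(j)}\|=O_*(m^{1/2})$. The two inverses therefore differ by $O_*(m^{-3/2})$ in norm. Also, the traces of $K^{-1}$ and $(K')^{-1}$ differ by at most $1/(\tau m)$. Thus both $\chi^{(j)}$ and $z_j^\top(K')^{-1}z_j$ equal $\chi+O_*(m^{-1/2})$. This proves (4), and the Sherman–Morrison formula proves (5).

By (6), $\|y-y^{(j)}\|_\infty$ and $\|y\|^2-\|y^{(j)}\|^2$ are $O_*(m^{-1})$. Exchangeability and $y\in V$ give $\mathbb Ey=0$. Applying (P3) to the coordinates of $y$ and to $\|y\|^2$ gives the remaining $O_*$ bounds.

Finally, $F(0)=O_P(m)$ by Lemma 3.2(iii). By Lemma 3.2(ii), w.h.p.,
$$\min\{F(y'),H(y')\}\ge m\,\ell(c\|y'\|-T_0)\qquad\text{for all }y'\in V.\tag{7}$$
Since $H(y)\le F(0)$, we get $\|y\|=O_P(1)$. As $\|y\|^2$ concentrates around its mean, that mean is bounded. ∎

**Lemma 3.4.** *Suppose $\frac12\mathbb E\|y\|^2\to q$, and put $a=\alpha e^{\kappa+q}$. For every $t\ge0$, in probability,*
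$$\frac1m\#\{j:s_j>t\}\to ae^{-t},\qquad\frac1m\sum_j(s_j)_+^2\to2a,\qquad\frac1m\sum_j(s_j)_+w_j\to2qa.$$
*Also, $\max_j(|s_j|+|w_j|)\le C\log m$ w.h.p.*

*Proof.* Let $Y_j$ be $(s_j)_+^2$, or $(s_j)_+w_j$, or $f(s_j)$ with $f$ Lipschitz and zero on $(-\infty,-\frac12]$. Let $\mathbb E_j$ denote integration over $X_j$, and put $Z_j=Y_j-\mathbb E_jY_j=O_*(1)$.

For $k\ne j$, define $Z_j^{(k)}$ in the same way, replacing $y^{(j)}$ by the minimizer $y^{(jk)}$ with both vectors removed. The difference $y^{(j)}-y^{(jk)}$ is independent of $X_j$ and has norm $O_*(m^{-1/2})$. Hence $Z_j-Z_j^{(k)}=O_*(m^{-1/2})$. Since $Z_j^{(k)}$ does not depend on $X_k$, we have $\mathbb EZ_j^{(k)}Z_k=0$. Therefore
$$\mathbb E\Big(\frac1m\sum_jZ_j\Big)^2\le m^{-1/2+o(1)}.$$

By Lemma 3.3, w.h.p. all the vectors $y^{(j)}$ satisfy the hypotheses of Lemma 3.2(iii), uniformly in $j$. That lemma gives the limit of $m^{-1}\sum_j\mathbb E_jY_j$. Bounding indicators above and below by Lipschitz functions proves the counting statement. The last claim follows from (2), (P1) and a union bound. ∎

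**Proposition 3.1.** *W.h.p., $\|y\|\le2$ and $\|y\|_\infty\le m^{-1/3}$. In addition:*

*(i) If $\kappa>0$ and $\alpha e^\kappa<1/e$, then w.h.p. $\lambda(y)^\top X_j<0$ for all $j$.*

*(ii) If $\kappa=0$, $\alpha>1/e$ and $be^b=1/\alpha$, then $F(y)/m$ and $\inf_VF/m$ tend to $(1-b)^2/b$ in probability. For every $t>0$, also in probability,*
$$m^{-1}\#\{j:r_j>t\}\to b^{-1}e^{-t/(1-b)}.$$

*Proof.* By passing to subsequences, we may assume that $\frac12\mathbb E\|y\|^2\to q$. Put $a=\alpha e^{\kappa+q}$ and $B=\chi/(1+\chi)$. All limits below are in probability.

Taking the trace of $K^{-1}K$ and using (5), we get
$$\frac1m\sum_j\frac{\ell''(r_j)\chi}{1+\ell''(r_j)\chi}+\tau\chi\to1.$$
Each summand lies in $[0,B]$ and vanishes when $s_j\le0$. If $r_j<\tau^2$, the left side of (4) is at most $\tau^2+\tau$. So, for fixed $\delta>0$, w.h.p. every summand with $s_j>\delta$ equals $B$. Applying Lemma 3.4 and letting $\delta\downarrow0$ gives
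$$aB+\tau\chi\to1.\tag{8}$$

By (3), (4) and the first claim of Lemma 3.3, w.h.p. and uniformly in $j$,
$$(1+\chi)\ell'(r_j)=(s_j)_++O(\tau^2),\qquad(r_j)_+=(1-B)(s_j)_++O(\tau^2).\tag{9}$$
When $s_j>0$, it follows that $y^\top z_j=w_j+r_j-s_j=w_j-Bs_j+O(\tau^2)$. Multiply the identity $y^\top\nabla H(y)=0$ by $\chi/m$ to obtain
$$\frac Bm\sum_j(s_j)_+w_j-\frac{B^2}m\sum_j(s_j)_+^2+\tau\chi\|y\|^2=O(\tau\log m).$$
By Lemma 3.4, $q(aB+\tau\chi)-aB^2\to0$. With (8), this gives $aB^2\to q$. Thus $B$ converges to a constant $b_0\in[0,1]$, and
$$q=ab_0^2,\qquad\tau\chi\to1-ab_0\ge0.\tag{10}$$
In particular $q\le1$. The two bounds on $y$ now follow from Lemma 3.3.

In case (i), $a\le\alpha e^{\kappa+1}<1$, so $\chi\ge c/\tau$ w.h.p. Then (9) gives $\max_j(r_j)_+=O(\tau\log m)<\kappa$, as required.

In case (ii), (10) gives $\alpha b_0^2=qe^{-q}\le1/e$, so $b_0<1$. Hence $\chi$ has a finite limit and $\tau\chi\to0$. By (10), $ab_0=1$ and $q=b_0$. This says $\alpha b_0e^{b_0}=1$, so $b_0=b$. The limits of $F(y)/m$ and of the counts follow from (9) and Lemma 3.4.

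Finally, by (7), $F$ has w.h.p. a minimizer $y'$, and $\|y'\|=O_P(1)$. By (3),
$$F(y')\le F(y)\le H(y)+o_P(m)\le H(y')+o_P(m)\le F(y')+o_P(m).\qquad∎$$

## 4 Stalling Analysis

### 4.1 Initial Direction

We return to the full problem, whose dimension may be exponential in $m$.

**Theorem 4.1.** *Let Assumption 3.1 hold, let $m\to\infty$, and put $\alpha_m=np_m/m$.*

*(i) If $\limsup\alpha_m<1/e$, then w.h.p. $v(x^0)=0$ and $x^0$ is an interior point of the Pareto critical set.*

*(ii) Suppose $\alpha_m\to\alpha\in(1/e,\infty)$, and let $b\in(0,1)$ solve $be^b=1/\alpha$. Then w.h.p. $x^0$ is not Pareto critical. Moreover, for every $t>0$, in probability,*
$$-\theta^2m\,\xi(x^0)\to\frac{(1-b)^2}b,\qquad\frac1m\#\{j:\theta m|v_j(x^0)|>t\}\to\frac1b\,e^{-t/(1-b)}.$$

*(iii) If $\alpha_m\to\infty$, then $-\theta^2m\,\xi(x^0)/\alpha_m\to1$ in probability.*

*For every sequence $n$,*
$$\mathbb E\|v(x^0)\|^2\le(2+o(1))\frac{np_m}{\theta^2m^2}.\tag{11}$$

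*Proof.* Each of the $2n$ vectors $L_j,-U_j$ has the law of $X$. Summing over these vectors, define
$$D(y')=\tfrac12\sum_X(\lambda(y')^\top X)_+^2,\qquad D^*=\min\{D(y'):y'\in V,\ \lambda(y')\ge0\}.$$
Lemma 2.1 gives $D^*=-\theta^2m^2\xi(x^0)$. Lemma 3.1 gives $\mathbb ED(0)\sim np_m$, which proves (11).

Suppose that $\alpha_m\to\alpha\in(0,\infty)$. We first deal with the dependence between $L_j$ and $U_j$. Tilt their joint law by $e^{u(L_j)+mI}$. The coordinates of $U_j$ are then i.i.d. and subgaussian. Their mean is positive, because the tilted mean of $L$ is zero and $\mathbb P(L<U)>0$. So the event $u(-U_j)+2\|U_j\|\ge-T$ has exponentially small tilted probability. Undoing the tilt,
$$\mathbb P\big(u(L_j)>-T,\ \ u(-U_j)+2\|U_j\|\ge-T\big)\le p_me^{-cm}.\tag{12}$$
The same holds with $L_j$ and $-U_j$ exchanged. Since $np_m=O(m)$, w.h.p. none of these events occurs.

Call $j$ *active* if $\max\{u(L_j),u(-U_j)\}>-T$, and in that case keep the vector with the larger value of $u$. By (2) and (12), the binomial number $N$ of active indices satisfies $N\tau/m\to\alpha$ in probability. Given the active set, the kept vectors are independent, and each has a law within $O(e^{-cm})$ of $Q$ in total variation. Proposition 3.1 holds for every admissible sequence $N$, so it applies to the kept vectors. Let $y$ be the vector it provides.

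We claim that w.h.p. every discarded vector satisfies $\lambda(y)^\top X<0$. For the partner of a kept vector, this follows from (12) and $\|y\|\le2$. Given the active set, the inactive columns are independent of $y$, and each is conditioned on an event of probability $1-o(1)$. By Lemma 3.1(ii), the conditional expected number of exceptions among them is $n\cdot o(p_m/m)=o(1)$. This proves the claim. Also $\lambda(y)>0$ w.h.p., since $\|y\|_\infty\le m^{-1/3}$.

(i) If $0<\alpha<1/e$, choose $\kappa\in(0,\frac12]$ with $\alpha e^\kappa<1/e$. Then $\lambda(y)/(\theta m)$ satisfies the strict inequalities of Lemma 2.1. These inequalities survive the deletion of columns, which covers every sequence with $\limsup\alpha_m<1/e$.

(ii) Take $\kappa=0$. W.h.p., $\inf_VF\le D^*\le D(y)=F(y)$, which gives the limit of $\xi$. Let $y^*$ attain $D^*$. Sum the elementary inequality
$$\tfrac12t_+^2\ge\tfrac12s_+^2+s_+(t-s)+\tfrac12(t_+-s_+)^2$$
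over the $2n$ vectors, and use $\nabla D(y^*)^\top(y-y^*)\ge0$. We obtain
$$\sum_X\big[(\lambda(y)^\top X)_+-(\lambda(y^*)^\top X)_+\big]^2\le2(D(y)-D^*)=o_P(m).$$
By Lemma 2.1, the nonzero numbers $(\lambda(y^*)^\top X)_+$ are exactly the nonzero numbers $\theta m|v_j(x^0)|$. The counting limit in Proposition 3.1 is continuous in $t$, so it transfers to them.

(iii) Fix $A>1/e$, and let $b_Ae^{b_A}=1/A$. Split the columns into blocks of size $\lceil Am/p_m\rceil$, dropping the remainder. There are $(1+o(1))\alpha_m/A$ blocks, and $D^*$ is at least the sum of their minima. By (ii) and Markov's inequality, all but a vanishing fraction of these minima equal $m((1-b_A)^2/b_A+o(1))$. Hence
$$\frac{D^*}{np_m}\ge e^{b_A}(1-b_A)^2-o_P(1).$$
Letting $A\to\infty$ gives $D^*/(np_m)\ge1-o_P(1)$. This nonnegative variable has mean at most $1+o(1)$, so it tends to one in probability. ∎

**Corollary 4.1.** *Add objectives satisfying Assumption 3.1 one at a time, and let $m_n$ be the first number for which $x^0$ is Pareto critical. There are integers*
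$$k_n=\frac{\log n-\frac32\log\log n}{I}+O(1)$$
*such that $\mathbb P(m_n\in\{k_n,k_n+1\})\to1$ as $n\to\infty$.*

*Proof.* Let $k_n$ be the least $k$ with $np_k/k\le e^{I/2-1}$. Lemma 3.1 gives its size and shows that $p_{k+1}/p_k\to e^{-I}$. Theorem 4.1(i) applies to $m=k_n+1$. Part (ii) applies, along subsequences, to $m=k_n-1$. Adding an objective preserves criticality, which completes the proof. ∎

**Remark 4.1.** Fix the tolerance $\epsilon$. By Theorem 4.1(iii) and monotonicity in $n$, the algorithm stops at $k=0$ w.h.p. if $\limsup np_m/m^2<\epsilon\theta^2$. It continues w.h.p. if $\liminf np_m/m^2>\epsilon\theta^2$. This threshold also lies at $m\sim(\log n)/I$.

### 4.2 Subsequent Iterates

A short first direction does not by itself exclude a long run. We now show that it does so for the following class.

> **Assumption 4.1.** Each endpoint function has the form $\sum_jg_j(x_j)$ with $\mu\le g_j''\le\Lambda$, for fixed $0<\mu\le\Lambda$. The line search parameter satisfies $\sigma^2\le\mu/\Lambda$.

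The value $\sigma=0.1$ used in [4] allows condition numbers up to $100$. The next result is deterministic.

**Proposition 4.1.** *Let Assumption 4.1 hold, and put $v=v(x^0)$. Every run satisfying (1), with any choice of directions, obeys*
$$\|x^k-x^0-v/\mu\|\le\|v\|/\mu\qquad\text{for all }k.$$
*Every Pareto critical point is at distance at least $\|v\|/\Lambda$ from $x^0$.*

*Proof.* The functions $L_{ij}$ and $U_{ij}$ depend only on $x_j$ and have difference quotients in $[\mu,\Lambda]$. Hence $g(t)=\psi_{x^k+td^k}(d^k)$ has difference quotients in $[\mu\|d^k\|^2,\Lambda\|d^k\|^2]$.

We claim that $\int_0^{t_k}g\le0$. This is clear if $g(t_k)\le0$. Otherwise, split the integral at the zero of $g$ and use (1):
$$\int_0^{t_k}g(t)\,dt\le-\frac{g(0)^2}{2\Lambda\|d^k\|^2}+\frac{g(t_k)^2}{2\mu\|d^k\|^2}\le0.$$

By Lemma 2.1, there are $\lambda\in\Delta_m$ and $\gamma_j\in[0,1]$ such that the function
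$$\lambda^\top\big((1-\gamma_j)L_j(x_j)+\gamma_jU_j(x_j)\big)$$
equals $-v_j$ at $x^0_j$. By separability, these functions are the partial derivatives of a $\mu$-strongly convex function $\Phi$. It satisfies $\nabla\Phi(x)^\top d\le\psi_x(d)$ for all $x$ and $d$. The claim therefore gives $\Phi(x^{k+1})\le\Phi(x^k)$, and so
$$0\ge\Phi(x^k)-\Phi(x^0)\ge-v^\top(x^k-x^0)+\tfrac\mu2\|x^k-x^0\|^2.$$
Completing the square proves the first assertion.

Lemma 2.1 also gives $\psi_{x^0}(v)=-\|v\|^2$. At a Pareto critical point $x$,
$$0\le\psi_x(v)\le-\|v\|^2+\Lambda\|x-x^0\|\,\|v\|,$$
which proves the second. ∎

Thus any Pareto critical point that a run reaches or accumulates at lies between $\|v\|/\Lambda$ and $2\|v\|/\mu$ from the start. Theorem 4.1 determines this distance up to a constant factor. We compare it with the progress that is actually available.

**Lemma 4.1.** *Let Assumption 3.1 hold, and let $n/m^2\to\infty$. W.h.p., some unit direction has slope at most $-c\sqrt{n/m}$ at $x^0$ for all $2m$ endpoint functions.*

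*Proof.* Put $e_{ij}=\mathbf 1_{\{L_{ij}>0\}}-\mathbf 1_{\{U_{ij}<0\}}$ and $d_j=-\sum_ie_{ij}$. The variables $e_{ij}$ are independent, bounded and centered. Let $A_j$ be the $j$-th partial derivative of either endpoint of $G_i$. Since $A_j\in[L_{ij},U_{ij}]$,
$$\mathbb EA_jd_j=-\mathbb EA_je_{ij}\le-2\,\mathbb EL_+,\qquad\mathbb E(A_jd_j)^2\le Cm.$$
By Chebyshev's inequality, with probability $1-O(m^2/n)$, all $2m$ derivatives along $d$ are at most $-n\,\mathbb EL_+$. Also, $\|d\|^2$ has mean at most $nm$ and variance $O(nm^2)$, so $\|d\|^2\le2nm$ w.h.p. Normalize $d$. ∎

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold, with $m\to\infty$ and $n/m^2\to\infty$. Let $\mathcal P$ be the set of weak Pareto minimizers. Simultaneously for all runs satisfying (1),*
$$\frac{\sup_k\|x^k-x^0\|}{\operatorname{dist}(x^0,\mathcal P)}=O_P\Big(\sqrt{p_m/m}\Big)=O_P\big(m^{-3/4}e^{-mI/2}\big).$$

*Proof.* The endpoint gradients are $\Lambda$-Lipschitz. The direction of Lemma 4.1 therefore decreases every endpoint function at each point closer than $(c/\Lambda)\sqrt{n/m}$ to $x^0$. No such point belongs to $\mathcal P$. By Proposition 4.1 and (11), the numerator is $O_P(\sqrt{np_m}/m)$. ∎

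The theorem places no restriction on $\beta_k$ beyond descent. It covers steepest descent and all four variants of [4], under the strong Wolfe search.

## 5 Examples

**Example 5.1 (absolute uncertainty).** Let the two endpoint derivatives be $g-\eta$ and $g+\eta$, with $g$ standard normal and $\eta>0$. Then $\theta=\eta$ and $I=\eta^2/2$. About $2\eta^{-2}\log n$ objectives make $x^0$ Pareto critical. For $\eta=0$, more than $n$ are needed.

**Example 5.2 (random starting points).** Let $a_{ij},a'_{ij}$ be independent standard normal variables, fix $0<\eta<1$, and set
$$f_i(x)=\sum_j\Big(\sqrt{a_{ij}^2+a_{ij}'^2}+a_{ij}\cos x_j+a'_{ij}\sin x_j\Big),\qquad G_i=[1-\eta,1+\eta]\odot f_i.$$
Since $f_i\ge0$, the weak Pareto minimizers do not depend on $\eta$. Assumption 3.1 holds at every point, with $L=g-\eta|g|$. Expanding $\log M$ at zero gives $I\sim\eta^2/\pi$ as $\eta\downarrow0$.

By Theorem 4.1 and Fubini's theorem, the fraction of $[0,2\pi]^n$ that is Pareto critical tends in probability to one if $\limsup\alpha_m<1/e$. It tends to zero if $\liminf\alpha_m>1/e$. By Lemma 4.1, the fraction occupied by weak Pareto minimizers tends to zero whenever $n/m^2\to\infty$.

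**Example 5.3 (convex quadratics).** Let
$$G_i(x)=[1-\eta,1+\eta]\odot\tfrac12\|x-a_i\|^2,$$
where the $a_i\in\mathbb R^n$ are independent standard normal vectors. Take $x^0=0$, $\sigma=0.1$ and $0<\eta\le0.98$. Both assumptions hold, with $\mu=1-\eta$ and $\Lambda=1+\eta$, so Theorems 4.1 and 4.2 apply.

For $n=m^3$, the origin is w.h.p. Pareto critical and at distance at least $cm$ from every weak Pareto minimizer. In particular, the implication from criticality to weak optimality quoted in [4, Lemma 2.2(ii)] does not extend to all convex objectives with smooth endpoints.

## 6 Conclusion and Future Directions

We have determined the asymptotic law of the initial direction of the interval conjugate gradient method (Theorem 4.1). Logarithmically many independent objectives make this direction vanish (Corollary 4.1). For separable strongly convex problems, the direction confines the whole run (Proposition 4.1), so no conjugate gradient parameter brings the method appreciably closer to the weak Pareto set (Theorem 4.2). A small iteration count on an MIOP should therefore be reported together with a criticality test on the endpoint gradients.

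The probabilistic results are asymptotic in $m$ and do not predict the counts for the small test problems of [4]. We have not treated the window $\alpha_m\to1/e$, widths that shrink with $m$, or correlated objectives. It also remains open whether the confinement persists for random problems without separability.
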